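# A Short Proof of the Data Requirements for Active Feature Acquisition With Incomplete Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies that acquire features one at a time must often be learned from records in which many features are absent. Rezvan et al. (2026) bounded the number of records that two tabular approaches, *filtering* and *generative restoration*, need when features are missing completely at random (MCAR). Their proof controls every entry of the estimated model and then propagates the errors through the Bellman recursion. Here we give a shorter proof that needs neither step. We write the estimation error of a whole policy as the deviation of one sample mean, so that one tail bound and a count of decision trees suffice. The proof is self-contained and covers both approaches at once. It also improves the factor $K^b(b\log(Kd)+K+\log(2/\delta))$ in the original bounds to $K^b\log(2d+2)+\log(2/\delta)$, for $d$ features with at most $K$ values, budget $b$, and failure probability $\delta$.

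## 1 Introduction

A physician orders tests one after another, choosing each in light of the earlier results. Active Feature Acquisition (AFA) asks how to learn such a strategy when only a limited budget can be spent on each case. The records available for learning usually have gaps, even if every test can be ordered once the strategy is deployed.

Rezvan et al. (2026) quantified the price of these gaps. Suppose that each of $d$ features is missing independently with probability $p$. Their main theorem gives a sufficient sample size proportional to $(1-p)^{-d}$ for filtering, which discards incomplete records. For generative restoration, which estimates each quantity from all records containing the relevant features, the factor is only $(1-p)^{-b}$, where $b$ is the budget.

The obstacle in proving this is that every estimate averages over its own random, possibly empty, set of records. We avoid it by clearing the denominators in the empirical Bellman equations and adding the equations up. Our contributions are as follows.

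- We show that the resulting sum is a sample mean whose expectation telescopes (Proposition 1).
- We deduce the main theorem of Rezvan et al. (2026), for the same algorithms under the same assumptions, with a smaller sample size (Theorem 1).

## 2 Related Work

In this section, we describe the earlier result and the origins of the ideas we use.

**AFA from Incomplete Training Data.** The two tabular approaches and their data requirements are due to Rezvan et al. (2026, Theorem 1). Their Appendix A.2 is the only earlier proof that we know of, and we compare the two arguments in Section 4.3. For evaluating a given AFA policy from incomplete data, von Kleist et al. (2023) developed inverse-probability-weighted and doubly robust estimators.

**Doubly Robust Estimation.** The statistic in our proof is the correction term of the sequential doubly robust estimator (Jiang & Li, 2016; Thomas & Brunskill, 2016), which descends from augmented inverse probability weighting (Robins et al., 1994). That this term vanishes for suitably fitted regressions is also a known idea (Bang & Robins, 2005). We use the statistic only in the analysis.

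**Weighted Bellman Errors.** The closest work in method is that of Xie & Jiang (2020), which builds on Uehara et al. (2020). They combine a telescoping identity with uniform concentration of weighted Bellman errors. They also note that the tabular model-based solution makes the empirical errors zero, and they use linearity to extend a bound beyond a finite class of weights. We borrow this outline. Their guarantee concerns independent transitions and involves coverage coefficients. Here one record supplies many dependent transitions, and our weights depend only on which features are available.

**Uniform Bounds over Policies.** Counting hypotheses and taking a union bound is classical (Blumer et al., 1987). Kalyanakrishnan et al. (2025) obtain simple sample-complexity proofs for model-based planning by a different route, through trajectory trees, when every state–action pair can be sampled.

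## 3 Problem Formulation

In this section, we recall the setting and the estimators of Rezvan et al. (2026).

### 3.1 Active Feature Acquisition (AFA)

An instance consists of features $x=(x_1,\dots,x_d)$, with $x_a\in\mathcal X_a$, and a label $y$. Feature $a$ costs $c_a\ge1$. A *state* $s$ records a set $S\subseteq[d]$ of acquired features together with their values, and $s_0$ is the empty state. At each state, a policy $\pi$ either acquires a feature $a\notin S$ that keeps the total cost at most $b$, or stops and incurs the loss $\ell(f(s),y)\in[0,\ell_{\max}]$ of a fixed predictor $f$.

The *value* $V^\pi$ is minus the expected loss of $\pi$, and $\operatorname{Reg}(\pi):=V^{\pi^*}-V^\pi$ for an optimal policy $\pi^*$. We consider deterministic policies, since the value of a randomized policy is an average of values of deterministic ones.

We identify $\pi$ with its decision tree $T_\pi$. This tree starts at $s_0$, branches on every value of each acquired feature, and has depth at most $b$. An instance passes through $s\in T_\pi$ exactly when it agrees with the values recorded in $s$.

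### 3.2 Filtering and Restoration

The training instances $z_1,\dots,z_n$ are i.i.d. copies of $z=(x,y,\bar M)$, where $\bar M\subseteq[d]$ is the set of available features. The learner sees $\bar M$, $x_{\bar M}$ and $y$. Under MCAR, $\bar M$ is independent of $(x,y)$.

**Definition 1 (Usable Instances).** Each action at a state $s$ has a *required set* of features. For filtering, it is always $[d]$. For restoration, it is $S$ for stopping and $S\cup\{a\}$ for acquiring $a$. An instance is *usable* for the action if all required features are available and it agrees with $s$.

Both approaches let $\widehat V_0(s)$ be the average of $-\ell(f(s),y)$ over the instances usable for stopping at $s$. They let $\widehat p(x_a\mid s)$ be the empirical distribution of $x_a$ over the instances usable for acquiring $a$ at $s$. When no instance is usable, the estimate is an arbitrary number in $[-\ell_{\max},0]$ or an arbitrary distribution, respectively. The empirical values of a policy are

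$$
\widehat V^\pi(s):=
\begin{cases}
\widehat V_0(s), & \text{if $\pi$ stops at $s$},\\[2pt]
\sum_{x_a\in\mathcal X_a}\widehat p(x_a\mid s)\,\widehat V^\pi(s'), & \text{if $\pi$ acquires $a$ at $s$},
\end{cases}
\tag{1}
$$

where $s'$ extends $s$ by $x_a$. They all lie in $[-\ell_{\max},0]$.

The empirical Bellman recursion maximizes the right side of (1) over the legal actions, working backwards from the largest states. Its output, $\pi^{\mathrm{filter}}$ or $\pi^{\mathrm{restore}}$, therefore maximizes $\widehat V^\pi(s_0)$. Ties may be broken arbitrarily.

We use two properties of the required sets. They can only grow along a branch of $T_\pi$, and each is available with probability at least

$$
q:=\begin{cases}(1-p)^d & \text{for filtering},\\ (1-p)^b & \text{for restoration}.\end{cases}
$$

## 4 Theoretical Analysis

In this section, we express the estimation error of a policy through a sample mean and then state the resulting data requirements. The proofs are in Appendix A.

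### 4.1 How the Estimation Error Becomes a Sample Mean

Rescale the loss so that $\ell_{\max}=1$.

**Definition 2 (Weighted Path Residual).** Let $\pi$ be a policy, $v:T_\pi\to[-1,0]$ a function, and $z=(x,y,\bar M)$ an instance. Let $s_0,\dots,s_\tau$ be the path of the complete vector $x$ through $T_\pi$, and let $R_t$ be the required set of the action taken at $s_t$. For $0\le t\le\tau$, put

$$
I_t:=\mathbf 1\{R_t\subseteq\bar M\},\qquad w_t:=(1-p)^{-|R_t|},\qquad v_t:=v(s_t),
$$

and put $v_{\tau+1}:=-\ell(f(s_\tau),y)$. The *weighted path residual* is

$$
G_{\pi,v}(z):=\sum_{t=0}^{\tau} w_tI_t\,(v_{t+1}-v_t).
$$

In words, we follow the instance down the tree until a required feature is missing. We add up the changes in $v$, each divided by the probability that the required features are available.

**Proposition 1 (Properties of the residual).** *Assume MCAR, with features missing independently with probability $p<1$, and let $\pi$ be any policy.*

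*(i) For every training set, the choice $v=\widehat V^\pi$ gives $\sum_{i=1}^n G_{\pi,v}(z_i)=0$.*

*(ii) For every fixed $v:T_\pi\to[-1,0]$,*

$$
\mathbb E[G_{\pi,v}]=V^\pi-v(s_0),\qquad |G_{\pi,v}|\le\frac1q,\qquad \mathbb E[G_{\pi,v}^2]\le\frac2q .
$$

Thus, the error $\widehat V^\pi(s_0)-V^\pi$ equals the sample mean of $G_{\pi,v}$ minus its expectation, evaluated at $v=\widehat V^\pi$. This $v$ depends on the data, so we need a bound that holds for all $v$. Since $G_{\pi,v}$ is affine in $v$, it suffices to check the finitely many functions with values in $\{-1,0\}$.

### 4.2 Data Requirements for Filtering and Restoration

**Theorem 1 (Data requirements under MCAR).** *Let $K\ge2$ and $1\le b\le d$ be integers, and suppose that $|\mathcal X_a|\le K$ and $c_a\ge1$ for all $a$. Let the predictor be fixed independently of the $n$ i.i.d. training instances, with loss in $[0,\ell_{\max}]$. Assume MCAR, with features missing independently with probability $p<1$. Let $(\hat\pi,q)$ be either $(\pi^{\mathrm{filter}},(1-p)^d)$ or $(\pi^{\mathrm{restore}},(1-p)^b)$. If $0<\varepsilon\le\ell_{\max}$, $\delta\in(0,1)$, and*

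$$
n\ \ge\ \frac{32\,\ell_{\max}^2}{\varepsilon^2 q}\left(2K^b\log(2d+2)+\log\frac2\delta\right),
\tag{2}
$$

*then $\operatorname{Reg}(\hat\pi)\le\varepsilon$ with probability at least $1-\delta$.*

Since $2d+2\le(Kd)^2$, condition (2) holds whenever

$$
n\ \ge\ 128\,\frac{\ell_{\max}^2K^b}{\varepsilon^2q}\left(b\log(Kd)+K+\log\frac2\delta\right).
$$

This gives both parts of Theorem 1 of Rezvan et al. (2026), with $C=128$.

### 4.3 Comparison With the Original Proof

The original proof works state by state. It uses:

- a Chernoff bound for each number of usable instances;
- a Hoeffding bound for each stopping value;
- a total-variation bound for each transition, through a union over subsets of $\mathcal X_a$;
- a separate case for states of small probability;
- a recursion that carries the local errors to the root;
- Cauchy–Schwarz at each depth, followed by a geometric sum.

Proposition 1 and a single tail bound replace all six. Rare and unvisited states need no special treatment, because the argument never divides by a count or by the probability of a state. The factor $K^b$ enters only as the size of a decision tree. The two proofs share the standard last step from uniformly accurate values to small regret.

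## 5 Conclusion

We have derived the data requirements of filtering and generative restoration from three facts: (i) the empirical values make the weighted path residuals sum to zero; (ii) the residual has a telescoping mean and a second moment of at most $2/q$; (iii) there are at most $(2d+2)^{2K^b}$ decision trees carrying one bit per node. The resulting bound is smaller than the original one. We have not addressed whether it is optimal.

## A Proofs

Throughout, we divide the loss and $\varepsilon$ by $\ell_{\max}$, so that $\ell_{\max}=1$ and $\varepsilon\le1$.

### A.1 Proof of Proposition 1

*Proof.* **(i)** Group the terms of $\sum_iG_{\pi,v}(z_i)$ by the state $s=s_t\in T_\pi$. The instances that pass through $s$ with $I_t=1$ are exactly those usable for the action of $\pi$ at $s$, and they all have the same weight $w_t$. If there are none, the group is empty. Otherwise, (1) says that $v_t=\widehat V^\pi(s)$ is the average of their values $v_{t+1}$. In both cases, the group sums to zero.

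**(ii)** Write $G=G_{\pi,v}$ and $w_{-1}:=0$. Conditioning on $(x,y)$ fixes the path and all $v_t$ and $w_t$. By MCAR, $\mathbb E[I_t\mid x,y]=1/w_t$, so

$$
\mathbb E[G\mid x,y]=\sum_{t=0}^\tau(v_{t+1}-v_t)=-\ell(f(s_\tau),y)-v(s_0).
$$

Averaging over $(x,y)$ gives $\mathbb E[G]=V^\pi-v(s_0)$.

The required sets are nested. Hence $w_0\le\dots\le w_\tau\le1/q$, and there is a random index $h\ge-1$ such that $I_t=1$ exactly for $t\le h$. Summation by parts gives

$$
G=\sum_{t=0}^h w_t(v_{t+1}-v_t)=\sum_{t=0}^h(w_t-w_{t-1})(v_{h+1}-v_t).
$$

Since $|v_{h+1}-v_t|\le1$, we get $|G|\le w_h\le1/q$. Finally, $w_h^2=\sum_{t=0}^\tau I_t(w_t^2-w_{t-1}^2)$, so

$$
\mathbb E[G^2\mid x,y]\le\sum_{t=0}^\tau\frac{w_t^2-w_{t-1}^2}{w_t}\le2\sum_{t=0}^\tau(w_t-w_{t-1})\le\frac2q. \qquad\square
$$

### A.2 Proof of Theorem 1

*Proof.* For a policy $\pi$ and $v\in[-1,0]^{T_\pi}$, define the deviation

$$
D_\pi(v):=\frac1n\sum_{i=1}^nG_{\pi,v}(z_i)-\bigl(V^\pi-v(s_0)\bigr).
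$$

We bound it for one pair $(\pi,v)$, then for all pairs, and then deduce the regret bound.

**Bound one deviation.** This is the usual Bernstein calculation. Fix $(\pi,v)$, write $G=G_{\pi,v}$, and let $\lambda:=q\varepsilon/8$, so that $|\lambda G|\le1$. Proposition 1(ii) and the inequality $e^u\le1+u+u^2$ for $|u|\le1$ give

$$
\mathbb E[e^{\pm\lambda G}]\le\exp\left(\pm\lambda\,\mathbb E[G]+\frac{2\lambda^2}q\right).
$$

By independence and Markov's inequality,

$$
P\left(|D_\pi(v)|>\frac\varepsilon2\right)\le2\exp\left(\frac{2n\lambda^2}{q}-\frac{n\lambda\varepsilon}2\right)=2\exp\left(-\frac{nq\varepsilon^2}{32}\right).
$$

**Bound all deviations.** The function $D_\pi$ is affine, so $|D_\pi|$ attains its maximum over the cube $[-1,0]^{T_\pi}$ at a corner $v\in\{-1,0\}^{T_\pi}$. The complete $K$-ary tree of depth $b$ has at most $2K^b$ positions. A policy together with a corner is specified by writing one of $d+1$ actions and one bit at each position, so there are at most $(2d+2)^{2K^b}$ such pairs. A union bound and (2) give

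$$
P\left(\max_\pi\ \max_{v\in[-1,0]^{T_\pi}}|D_\pi(v)|>\frac\varepsilon2\right)\le2(2d+2)^{2K^b}\exp\left(-\frac{nq\varepsilon^2}{32}\right)\le\delta .
$$

**Bound the regret.** By Proposition 1(i), $D_\pi(\widehat V^\pi)=\widehat V^\pi(s_0)-V^\pi$. With probability at least $1-\delta$, we therefore have $|\widehat V^\pi(s_0)-V^\pi|\le\varepsilon/2$ for every $\pi$. Since $\hat\pi$ maximizes the empirical value,

$$
V^{\hat\pi}\ \ge\ \widehat V^{\hat\pi}(s_0)-\frac\varepsilon2\ \ge\ \widehat V^{\pi^*}(s_0)-\frac\varepsilon2\ \ge\ V^{\pi^*}-\varepsilon. \qquad\square
$$
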